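# Solvability of Variational Inequalities with Z-Maps on Banach Lattices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nishimura and Ok (2012) proved that a generalized variational inequality on a weakly compact and convex sublattice of a separable Hilbert lattice has a maximal solution, provided that its correspondence $\Gamma$ is compact-valued and $\mathrm{id}-\lambda\Gamma$ is upper order-preserving for some positive function $\lambda$. We show that the identity map can be replaced by an arbitrary demicontinuous Z-map, that the space can be any Banach lattice, and that weak\* compact values suffice. In particular, the variational inequality of every demicontinuous Z-map on a weakly compact and convex sublattice is solvable, and its solutions form a complete lattice. No monotonicity, norm compactness or one-sided Lipschitz condition is needed. The proof obtains randomized approximate solutions by a minimax argument and removes the randomness by the zero-one law. As an application, every feasible complementarity problem with a demicontinuous Z-map on a Banach lattice with order continuous norm has a least solution.

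*Mathematics Subject Classification:* 47J20, 90C33, 46B42, 47H10.

*Keywords:* Variational inequalities, Banach lattices, Z-maps, fixed point theorems.

## 1 Introduction

Let $K$ be a nonempty, weakly compact and convex subset of a Banach space $X$, and let $F:K\to X^*$ be continuous. The associated variational inequality asks for an $x^*\in K$ such that

$$\langle F(x^*),w-x^*\rangle\ge 0\quad\text{for every }w\in K.$$

By results going back to Hartman and Stampacchia (1966), such a point exists if $K$ is norm compact or $F$ is monotone. In infinite dimensions, continuity alone is not enough.

Nishimura and Ok (2012) showed that order can take the place of these hypotheses. Their main result (Theorem 3.1) concerns a weakly compact and convex sublattice $K$ of a separable Hilbert lattice, and a compact-valued correspondence $\Gamma$ on $K$. It gives a maximal solution whenever $\mathrm{id}_K-\lambda\Gamma$ is upper order-preserving for some positive function $\lambda$. For a single-valued map $F$ and a constant $\lambda$, this condition reads

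$$\lambda^{-1}(x-y)\succcurlyeq F(x)-F(y)\quad\text{whenever }x\succcurlyeq y. \tag{1}$$

Condition (1) contains two requirements. The first is qualitative: raising some coordinates of $x$ does not raise the other coordinates of $F(x)$. Maps with this property are called Z-maps. The second is quantitative: each coordinate of $F$ satisfies a one-sided Lipschitz bound in its own variable.

In finite dimensions, continuous Z-maps need no such bound; see Tamir (1974) for complementarity problems. In infinite dimensions, the general results known to us either retain the bound or use a substitute for it. Li and Yao (2011) obtained maximum and minimum solutions on Hilbert lattices by the projection method of Nishimura and Ok. Li and Ok (2012) carried that method to a class of Banach lattices by means of the duality map and order-preserving generalized projections. Riddell (1981) and Schaible and Yao (1995) treated Z-maps that are strictly monotone and strictly pseudomonotone, respectively. The sub-supersolution method, as in Carl and Heikkilä (2011) and Tietz (2022), handles order-reversing perturbations of elliptic operators, with the help of monotonicity and compact embeddings. In the parallel fixed point theory for quasimonotone increasing maps, Hu (1988) works in $\mathbb R^n$ and Uhl (2003) uses a condensing hypothesis.

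The purpose of this paper is to show that no substitute is needed. Our main result, Theorem 4.1, includes the following statement.

> *Let $K$ be a weakly compact and convex sublattice of a Banach lattice $X$, and let $\Gamma:K\rightrightarrows X^*$ have weak\* compact values. If $G-\lambda\Gamma$ is upper order-preserving for some demicontinuous Z-map $G$ and some positive function $\lambda$, then the generalized variational inequality of $\Gamma$ on $K$ has a maximal solution.*

The theorem of Nishimura and Ok is the case in which $X$ is a separable Hilbert lattice, $G$ is the identity, and the values are norm compact. The choice $G=\Gamma$ shows that the variational inequality of every demicontinuous Z-map on $K$ is solvable. To our knowledge, this is new even for norm continuous Z-maps on an order interval of $L^2[0,1]$. Example 5.1 gives maps that satisfy our hypothesis, but not the one obtained by requiring $G$ to be the identity or any other monotone Z-map.

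The difficulty can be seen by trying the finite-dimensional argument. Suppose $x$ is a subsolution, but not a solution, on a box in $\mathbb R^n$. We may slightly raise a coordinate in which $F(x)$ is negative. Continuity keeps that coordinate of $F$ negative, and the Z-property takes care of the others, so we obtain a larger subsolution. In $L^2[0,1]$ we must raise $x$ on a set of positive measure, and continuity keeps $F$ negative only on most of that set. Lowering $x$ again on the exceptional part may create a new exceptional part, and nothing visibly prevents this process from undoing the whole increase.

We therefore randomize. A minimax argument gives random points $\xi_1,\xi_2,\dots$ that solve the problem in expectation, with summable errors, against a large class of possibly discontinuous test directions. The class is large enough for the errors merely to add up when we take suprema of independent such points. By the zero-one law, $\limsup\xi_n$ is not random, and it turns out to be the larger subsolution that we need.

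The paper is organized as follows. Section 2 collects the definitions and the lattice properties of subsolutions. Section 3 contains the randomization argument. Section 4 proves the main theorem and derives a fixed point theorem, a version for unbounded domains in spaces with order continuous norm, and a parametric version. Section 5 describes the solution set in the single-valued case and gives examples. Section 6 treats complementarity problems.

## 2 Preliminaries

**Banach Lattices.** Throughout, $(X,\succcurlyeq)$ is a real Banach lattice. The spaces $X^*$ and $X^{**}$ carry the dual orders, and $\langle g,z\rangle$ denotes the pairing of $g\in X^*$ with $z$ in $X$ or $X^{**}$. We write $a^\uparrow:=\{x:x\succcurlyeq a\}$ and $[a,b]:=\{x:b\succcurlyeq x\succcurlyeq a\}$. A **sublattice** of $X$ is a nonempty subset closed under $\vee$ and $\wedge$; it need not be a linear subspace.

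Correspondences have nonempty values. A correspondence $\Psi$ between posets is **upper order-preserving** if, whenever $x\succcurlyeq y$, each element of $\Psi(y)$ lies below some element of $\Psi(x)$.

Let $\widehat X$ be the set of all $z\in X^{**}$ such that $x\succcurlyeq|z|$ for some $x\in X$. If the norm of $X$ is order continuous, then $\widehat X=X$ and order intervals are weakly compact. This is the case for $L^1$, for $c_0$, and for all reflexive Banach lattices. We refer to Meyer-Nieberg (1991) for these facts and for the representation theorem used below. The following form of Dini's theorem is also standard.

**Lemma 2.1.** *Let $K$ be a weakly compact sublattice of $X$. Every nonempty upward directed set $S\subseteq K$, viewed as a net, converges in norm to $\sup S$, which belongs to $K$. The dual statement holds as well. In particular, $K$ contains the supremum and the infimum of each of its nonempty subsets.*

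*Proof.* Let $x\in K$ be a weak cluster point of the net. Since $X_+$ is weakly closed, $x=\sup S$. By Mazur's theorem, for each $\varepsilon>0$ some convex combination $c$ of elements of $S$ satisfies $\|x-c\|<\varepsilon$. All sufficiently large $s\in S$ satisfy $x\succcurlyeq s\succcurlyeq c$, and hence $\|x-s\|<\varepsilon$. The dual statement follows on passing to $-K$. For the last assertion, consider finite suprema and infima. ∎

**Generalized Variational Inequalities.** Let $C$ be a convex sublattice of $X$ and $\Gamma:C\rightrightarrows X^*$ a correspondence. A point $x\in C$ is a **solution** to $\mathbf{GVI}(C,\Gamma)$ if some $\gamma\in\Gamma(x)$ satisfies $\langle\gamma,w-x\rangle\ge0$ for every $w\in C$. For a single-valued map $F$ we write $\mathbf{VI}(C,F)$. Put

$$D_C(x):=\{g:\langle g,(x-w)^+\rangle\le0\text{ for every }w\in C\}.$$

This is a cone, and it contains every functional lying below one of its elements. We call $x$ a **subsolution** if $\Gamma(x)$ meets $D_C(x)$. As $(x-w)^+=x-x\wedge w$, every solution is a subsolution. So is the minimum of $C$, if it exists.

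A point $x\in C$ is a **supersolution** to $\mathbf{VI}(C,F)$ if $\langle F(x),(w-x)^+\rangle\ge0$ for every $w\in C$. A point solves $\mathbf{VI}(C,F)$ if and only if it is both a subsolution and a supersolution.

**Z-Maps.** Following Riddell (1981), we call $G:C\to X^*$ a **Z-map** if

$$(x-y)\wedge z=\mathbf 0\quad\text{implies}\quad\langle G(x)-G(y),z\rangle\le0$$

for all $x,y\in C$ and $z\in X$. A Hilbert lattice is identified with its dual, and its identity map is a Z-map because disjoint positive vectors are orthogonal.

We call $G$ **demicontinuous** if norm convergence $x_n\to x$ in $C$ implies $\langle G(x_n),z\rangle\to\langle G(x),z\rangle$ for every $z\in\widehat X$. Every norm-to-weak continuous map has this property. When the norm of $X$ is order continuous, it is just norm-to-weak\* continuity. By the uniform boundedness principle, a demicontinuous map is locally bounded. It follows that, for each $w\in C$,

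$$\Phi_w(x):=\langle G(x),(x-w)^+\rangle \tag{2}$$

is a norm continuous function of $x$.

Two operations preserve the class of demicontinuous Z-maps. One is subtracting a constant functional. The other is replacing $C$ by $-C$ and $G$ by $x\mapsto-G(-x)$. The latter interchanges subsolutions and supersolutions, and we refer to it as *duality*.

**A Representation.** Until the end of Section 3, $K$ is a weakly compact and convex sublattice of $X$, and $G:K\to X^*$ is a demicontinuous Z-map. The two results needed afterwards, Lemma 2.4 and Proposition 3.3, are invariant under translation and trivial for singletons. We may therefore assume that $\min K=\mathbf0$ and $e:=\max K\ne\mathbf0$.

By Kakutani's representation theorem, the ideal $X_e:=\bigcup_n[-ne,ne]$ is isomorphic as a vector lattice to $C(\Omega)$ for some compact Hausdorff space $\Omega$, with $e$ corresponding to the constant $1$. We thus regard the elements of $K$ as continuous functions from $\Omega$ into $[0,1]$. We write $\{x>y\}$ for $\{\omega:x(\omega)>y(\omega)\}$, and so on. The symbol $\|\cdot\|$ continues to denote the norm of $X$.

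Let $\mathcal M$ be the space of all signed Radon measures $g$ on $\Omega$ for which $z\mapsto\int z\,dg$ is $\|\cdot\|$-continuous on $X_e$. We give $\mathcal M$ the total variation norm. Since $\|\cdot\|$ is a lattice norm, $g\in\mathcal M$ implies $|g|\in\mathcal M$, and $hg\in\mathcal M$ for every bounded Borel function $h$. Each $g\in X^*$ restricts to an element of $\mathcal M$, which we denote by the same letter. We use the notation $D_L(x)$, for $L\subseteq K$, for measures as well.

An element $\zeta$ of the unit ball of $\mathcal M^*$ satisfies $|\langle g,\zeta\rangle|\le\langle|g|,e\rangle$ for all $g\in X^*$, and so it induces an element of $\widehat X$. Consequently,

$$x_n\to x\text{ in }K\quad\text{implies}\quad G(x_n)\to G(x)\text{ weakly in }\mathcal M. \tag{3}$$

**Lemma 2.2.** *If $x,y\in K$ and $x\succcurlyeq y$, then the measure $G(x)-G(y)$ is nonpositive on every Borel subset of $\{x=y>0\}$.*

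*Proof.* For $t\in(0,1)$ let $x_t:=y\vee(1-t)x\in K$. Then $x_t=y$ on the open set $U_t:=\{(1-t)x<y\}$, which contains $\{x=y>0\}$. If $z\in C(\Omega)$ is nonnegative and vanishes off $U_t$, then $(x_t-y)\wedge z=\mathbf0$, and so $\langle G(x_t)-G(y),z\rangle\le0$. By regularity, $G(x_t)-G(y)$ is nonpositive on every Borel subset of $U_t$. Since $\|x_t-x\|\le t\|x\|$, the claim follows from (3) on letting $t\downarrow0$. ∎

**Suprema of Subsolutions.** We next show that the subsolution inequality can be restricted to the sets on which one element of the domain exceeds another.

**Lemma 2.3.** *Let $L\subseteq K$ be a convex sublattice, $x,k\in L$, and $g\in\mathcal M$.*

*(a) If $\int(x-v)\,dg\le0$ for every $v\in L\cap[x\wedge k,x]$, then $\mathbf1_{\{x>k\}}g\in D_L(x)$.*

*(b) If $g\in D_L(x)$, then both $\mathbf1_{\{x>k\}}g$ and $\mathbf1_{\{x\ge k\}}g$ belong to $D_L(x)$.*

*Proof.* Fix $w\in L$ and put $z:=(x-w)^+$. For $t\in(0,1)$ we have $x-tz=(1-t)x+t(x\wedge w)\in L$.

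(a) The point $v_t:=(x-tz)\vee(x\wedge k)$ belongs to $L\cap[x\wedge k,x]$. As $t\downarrow0$,

$$t^{-1}(x-v_t)=z\wedge t^{-1}(x-k)^+\longrightarrow z\mathbf1_{\{x>k\}}$$

pointwise and boundedly. Hence $\int z\mathbf1_{\{x>k\}}\,dg\le0$.

(b) The first claim follows from (a). For the second, let $k_t:=(1-t)(x\vee k)+t(x\wedge w)\in L$. Then

$$t^{-1}(x-k_t)^+=\big(z-t^{-1}(1-t)(k-x)^+\big)^+\longrightarrow z\mathbf1_{\{x\ge k\}}$$

pointwise and boundedly. Hence $\int z\mathbf1_{\{x\ge k\}}\,dg\le0$. ∎

**Lemma 2.4.** *Let $a$ be a subsolution to $\mathbf{VI}(K,G)$. Suppose $x\in K$ satisfies $\langle G(x),x-v\rangle\le0$ for every $v\in K\cap[x\wedge a,x]$. Then $x\vee a$ is a subsolution. In particular, the supremum of two subsolutions is a subsolution.*

*Proof.* Put $y:=x\vee a$ and fix $w\in K$. Then

$$(y-w)^+=(x-w)^+\mathbf1_{\{x>a\}}+(a-w)^+\mathbf1_{\{a\ge x\}}.$$

The first summand vanishes off $\{y=x>0\}$, and the second off $\{y=a>0\}$. By Lemma 2.2,

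$$\Phi_w(y)\le\int_{\{x>a\}}(x-w)^+\,dG(x)+\int_{\{a\ge x\}}(a-w)^+\,dG(a).$$

These integrals are nonpositive by parts (a) and (b) of Lemma 2.3, respectively. ∎

## 3 Randomized Solutions

This section shows that a subsolution which is not a solution can be strictly increased. We first relax the inequality so that it need hold only in expectation.

In finite dimensions, relaxations of this kind are the expected variational inequalities of Zhang et al. (2025). The minimax method for solving them goes back to the existence proof for correlated equilibria of Hart and Schmeidler (1989). The use of the upper envelope of a randomized solution is suggested by the theory of supermodular games (Milgrom and Roberts, 1990). What is needed here is a class of tests that allows discontinuities, together with a way of passing to the limit without norm compactness.

**Tests.** Let $L\subseteq K$ be a weakly compact and convex sublattice, with minimum $a$ and maximum $b$.

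**Definition.** A **test** on $L$ is a map $A$ from $L$ into the closed unit ball of $\mathcal M^*$ such that, for all $x,y\in L$:

(T1) $\langle\pi,A(x)\rangle\ge\langle\pi,A(y)\rangle$ for every $\pi\in\mathcal M_+$ concentrated on $\{x\ge y\}$;

(T2) $\langle g,A(x)\rangle\le0$ for every $g\in\mathcal M$ such that $\int(x-k)\,dg\le0$ for all $k\in L$.

Bounded Borel functions act on $\mathcal M$ by integration. For any $w,k,k'\in L$, the maps

$$x\mapsto x-b\qquad\text{and}\qquad x\mapsto(x-w)^+\mathbf1_{\{x>k\}}\mathbf1_{\{x\ge k'\}} \tag{4}$$

are tests. Indeed, their values at $\omega$ lie in $[-1,1]$ and are nondecreasing functions of $x(\omega)$, which gives (T1). Property (T2) is immediate for the first map. For the second, a measure $g$ as in (T2) belongs to $D_L(x)$, and we apply Lemma 2.3(b) twice.

**Lemma 3.1.** *For every test $A$ on $L$ and every $\varepsilon>0$, there is an $x\in L$ with $\langle G(x),A(x)\rangle<\varepsilon$.*

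*Proof.* Let $\pi\in\mathcal M_+$ and $x\in L$. By the duality of $L^1(\pi)$ and $L^\infty(\pi)$, there is a function $A_\pi(x)\in L^\infty(\pi)$ with $|A_\pi(x)|\le1$ such that

$$\langle h\pi,A(x)\rangle=\int hA_\pi(x)\,d\pi$$

for every bounded Borel function $h$. By (T1),

$$A_\pi(x)\ge A_\pi(y)\quad\pi\text{-a.e. on }\{x\ge y\}. \tag{5}$$

In particular, $(A_\pi(x)-A_\pi(y))(x-y)\ge0$ holds $\pi$-a.e. Define

$$C_\pi:=\Big\{c\in L:\int A_\pi(x)(x-c)\,d\pi\ge0\text{ for every }x\in L\Big\}.$$

*Step 1: $C_\pi$ is nonempty and weakly compact.* This is the classical argument of Minty (1962) and Debrunner and Flor (1964). Each inequality in the definition of $C_\pi$ determines a norm closed and convex, hence weakly compact, subset of $L$. It is therefore enough to satisfy finitely many of them, say those given by $x_1,\dots,x_N$.

Put $m_{ij}:=\int A_\pi(x_i)(x_i-x_j)\,d\pi$. By (5), $m_{ij}+m_{ji}\ge0$, so $\sum_{i,j}p_im_{ij}p_j\ge0$ for every probability vector $p$. The minimax theorem gives a probability vector $q$ with $\sum_jm_{ij}q_j\ge0$ for every $i$. The point $c:=\sum_jq_jx_j$ satisfies the $N$ inequalities.

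*Step 2: If $c\in C_\pi$, $h$ is a bounded Borel function and $\tau>0$, there is an $x_\tau\in L$ with*

$$\|x_\tau-c\|_{L^2(\pi)}\le\tau\|h\|_{L^2(\pi)}\quad\text{and}\quad\int hA_\pi(x_\tau)\,d\pi\le0. \tag{6}$$

The function $k\mapsto\int(k-c+\tau h)^2\,d\pi$ is convex and norm continuous on $L$, so it attains its minimum at some $x_\tau$. The first-order condition is

$$\int(x_\tau-k)(x_\tau-c+\tau h)\,d\pi\le0\quad\text{for every }k\in L.$$

Taking $k=c$ and using the Cauchy-Schwarz inequality gives the first part of (6). Applying (T2) to $g:=(x_\tau-c+\tau h)\pi$ gives

$$\tau\int hA_\pi(x_\tau)\,d\pi\le-\int A_\pi(x_\tau)(x_\tau-c)\,d\pi,$$

and the right side is nonpositive because $c\in C_\pi$.

*Step 3: Some $c\in L$ belongs to $C_\pi$ for every $\pi\in\mathcal M_+$.* We claim that $0\le\rho\le\pi$ implies $C_\pi\subseteq C_\rho$. Write $\rho=p\pi$ with $0\le p\le1$, and note that $A_\rho(x)=A_\pi(x)$ holds $\rho$-a.e. for each $x$. Given $c\in C_\pi$ and $x\in L$, apply Step 2 with $h:=-p(x-c)$. Then $\int A_\pi(x_\tau)(x-c)\,d\rho\ge0$. Together with (5), this gives

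$$\begin{aligned}
\int A_\pi(x)(x-c)\,d\rho&\ge\int\big(A_\pi(x)-A_\pi(x_\tau)\big)(x-c)\,d\rho\\
&\ge\int\big(A_\pi(x)-A_\pi(x_\tau)\big)(x_\tau-c)\,d\rho\\
&\ge-2\int|x_\tau-c|\,d\pi.
\end{aligned}$$

Letting $\tau\downarrow0$ proves the claim. Thus $C_{\pi_1+\dots+\pi_N}\subseteq C_{\pi_1}\cap\dots\cap C_{\pi_N}$. By Step 1 and compactness, all the sets $C_\pi$ have a common point $c$, which we now fix.

*Step 4: There is a $k\in L$ such that the points $k_n:=c+\frac1n(k-c)$ satisfy $\langle G(c),A(k_n)\rangle\le\varepsilon/2$ for every $n\ge1$.* Take $\pi:=|G(c)|$, write $G(c)=h\pi$ with $|h|\le1$, and abbreviate $A_\pi$ as $\alpha$. Let

$$r_m:=c+\tfrac1m(b-c)\quad\text{and}\quad l_m:=c-\tfrac1m(c-a).$$

By (5), $\alpha(r_m)$ decreases $\pi$-a.e. to a function $\overline\alpha$, and $\alpha(l_m)$ increases $\pi$-a.e. to a function $\underline\alpha$.

Consider any $k\in L$ and any $n$. At each point of $\{c<k\le r_m\}$ we have $r_j\le k_n\le k\le r_m$ for all large $j$. Hence

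$$\overline\alpha\le\alpha(k_n)\le\alpha(k)\le\alpha(r_m)\quad\text{a.e. on }\{c<k\le r_m\}.$$

Similarly, $\alpha(l_m)\le\alpha(k)\le\alpha(k_n)\le\underline\alpha$ a.e. on $\{l_m\le k<c\}$, and $\alpha(k_n)=\alpha(k)$ a.e. on $\{k=c\}$. Therefore

$$\begin{aligned}
\int|\alpha(k_n)-\alpha(k)|\,d\pi\le{}&\int(\alpha(r_m)-\overline\alpha)\,d\pi+\int(\underline\alpha-\alpha(l_m))\,d\pi\\
&+2\pi\big(\{k>r_m\}\cup\{k<l_m\}\big).
\end{aligned} \tag{7}$$

Fix $m$ so that the two integrals on the right sum to at most $\varepsilon/4$, and take $k:=x_\tau$ from Step 2. Since $a\le k\le b$, we have

$$\{k>r_m\}\subseteq\{k-c>r_m-c>0\}\quad\text{and}\quad\{k<l_m\}\subseteq\{c-k>c-l_m>0\}.$$

As $x_\tau\to c$ in $\pi$-measure, the last term of (7) is at most $\varepsilon/4$ for small $\tau$. For such a $\tau$, (6) and (7) give $\int h\alpha(k_n)\,d\pi\le\varepsilon/2$ for every $n$, as required.

*Step 5: Conclusion.* Put $\nu_n:=G(k_n)-G(c)$. As $k_n\to c$ in norm, the sequence $(\nu_n)$ is bounded in $X^*$, and so $\sigma:=\sum_n2^{-n}|\nu_n|$ belongs to $\mathcal M_+$. Write $\nu_n=h_n\sigma$ with $|h_n|\le2^n$. By (3), $h_n\to0$ weakly in $L^1(\sigma)$. By the Dunford-Pettis theorem, $(h_n)$ is uniformly integrable.

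By (5), the sequence $A_\sigma(k_n)$ is $\sigma$-a.e. nonincreasing on $\{k\ge c\}$ and nondecreasing on $\{k\le c\}$. It thus converges boundedly and $\sigma$-a.e. to a function $\beta$. We have

$$\langle\nu_n,A(k_n)\rangle=\int h_n\beta\,d\sigma+\int h_n\big(A_\sigma(k_n)-\beta\big)\,d\sigma.$$

The first integral tends to $0$ by weak convergence. The second tends to $0$ by Egorov's theorem and uniform integrability. In view of Step 4, $\langle G(k_n),A(k_n)\rangle<\varepsilon$ for all large $n$. ∎

Randomization now lets us pass all tests at once.

**Lemma 3.2.** *For every $\varepsilon>0$ there is a random element $\xi$ of $L$, taking finitely many values, such that $\mathbb E\langle G(\xi),A(\xi)\rangle\le\varepsilon$ for every test $A$ on $L$.*

*Proof.* Conditions (T1) and (T2) are linear inequalities that are preserved by pointwise weak\* convergence. By the theorems of Alaoglu and Tychonoff, the set $\mathcal A$ of all tests is convex and compact in that topology.

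By Lemma 3.1, the open sets $\{A:\langle G(x),A(x)\rangle<\varepsilon\}$, $x\in L$, cover $\mathcal A$. Let $x_1,\dots,x_N$ give a finite subcover. The convex set

$$\big\{\big(\langle G(x_i),A(x_i)\rangle\big)_{i=1}^N:A\in\mathcal A\big\}\subseteq\mathbb R^N$$

is then disjoint from $[\varepsilon,\infty)^N$. Separating these sets gives a probability vector $p$ such that $\sum_ip_i\langle G(x_i),A(x_i)\rangle\le\varepsilon$ for every $A\in\mathcal A$. Let $\xi$ equal $x_i$ with probability $p_i$. ∎

**Removing the Randomness.** The following is the key result of the paper.

**Proposition 3.3.** *Let $K$ be a weakly compact and convex sublattice of a Banach lattice $X$, and $G:K\to X^*$ a demicontinuous Z-map. If $a$ is a subsolution, but not a solution, to $\mathbf{VI}(K,G)$, then there is a subsolution $\bar x\succcurlyeq a$ with $\bar x\ne a$.*

*Proof.* Since $a$ is not a supersolution, there is a $b\in K$ with $b\succcurlyeq a$ and

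$$\langle G(a),b-a\rangle<0. \tag{8}$$

Moving $b$ toward $a$ along the segment joining them preserves (8). As $G$ is locally bounded, we may thus assume that $G$ is bounded on $L:=K\cap[a,b]$.

By Lemma 3.2, there are *independent* random elements $\xi_1,\xi_2,\dots$ of $L$, each taking finitely many values, such that

$$\mathbb E\langle G(\xi_j),A(\xi_j)\rangle\le2^{-j}\quad\text{for every test }A\text{ on }L. \tag{9}$$

Fix $w\in L$ and $n\le N$, and put $y_{n,N}:=\xi_n\vee\dots\vee\xi_N$. For $n\le j\le N$ define

$$k_j:=a\vee\bigvee_{n\le i<j}\xi_i,\qquad k_j':=a\vee\bigvee_{j<i\le N}\xi_i,\qquad z_j:=(\xi_j-w)^+\mathbf1_{\{\xi_j>k_j\}}\mathbf1_{\{\xi_j\ge k_j'\}},$$

where empty suprema are omitted. At a point of $\Omega$ where $y_{n,N}>w$, both indicators equal $1$ for exactly one $j$, namely the first index at which the maximum is attained. Elsewhere every $z_j$ vanishes. Thus $\sum_jz_j=(y_{n,N}-w)^+$, and $z_j$ vanishes off $\{y_{n,N}=\xi_j>0\}$. By Lemma 2.2,

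$$\Phi_w(y_{n,N})=\sum_{j=n}^N\int z_j\,dG(y_{n,N})\le\sum_{j=n}^N\int z_j\,dG(\xi_j).$$

The pair $(k_j,k_j')$ is independent of $\xi_j$. Conditioning on it, and applying (9) to the second test in (4), we find that the $j$th term on the right has expectation at most $2^{-j}$. Hence

$$\mathbb E\,\Phi_w(y_{n,N})\le2^{1-n}. \tag{10}$$

By Lemma 2.1, for every realization, $y_{n,N}$ converges in norm to $y_n:=\sup_{j\ge n}\xi_j\in L$ as $N\to\infty$. In turn, $y_n$ converges in norm to $y:=\inf_ny_n\in L$. Since $\Phi_w$ is bounded and continuous on $L$, (10) and two applications of the bounded convergence theorem give $\mathbb E\,\Phi_w(y)\le0$.

The random element $y$ takes its values in a separable set, namely the closure of the countable set of all possible values of the $y_{n,N}$. It is also measurable with respect to $(\xi_j)_{j\ge n}$ for every $n$. By Kolmogorov's zero-one law, $y$ is almost surely equal to a constant $\bar x\in L$. Therefore $\Phi_w(\bar x)\le0$ for every $w\in L$. As $K\cap[a,\bar x]\subseteq L$, Lemma 2.4 shows that $\bar x=\bar x\vee a$ is a subsolution to $\mathbf{VI}(K,G)$.

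Suppose, finally, that $\bar x=a$. Since $y_n\succcurlyeq\xi_n\succcurlyeq a$, we then have $\|\xi_n-a\|\to0$ almost surely. Applying (9) to the first test in (4) gives $\mathbb E\langle G(\xi_n),\xi_n-b\rangle\le2^{-n}$. By bounded convergence, $\langle G(a),a-b\rangle\le0$, which contradicts (8). ∎

## 4 Generalized Variational Inequalities

**The Case of Bounded Domain.** It is convenient to give our hypothesis a name.

**Definition.** Let $C$ be a convex sublattice of $X$. A correspondence $\Gamma:C\rightrightarrows X^*$ is **Z-dominated** if there are a demicontinuous Z-map $G:C\to X^*$ and a function $\lambda:C\to\mathbb R_{++}$ such that $G-\lambda\Gamma$ is upper order-preserving.

No continuity is required of $\Gamma$ or of $\lambda$. The following is our main result.

**Theorem 4.1.** *Let $X$ be a Banach lattice, $K$ a weakly compact and convex sublattice of $X$, and $\Gamma:K\rightrightarrows X^*$ a Z-dominated correspondence.*

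*(a) If $\Gamma$ has weak\* compact values, then $\mathbf{GVI}(K,\Gamma)$ has a maximal solution. In fact, every subsolution lies below a maximal solution.*

*(b) If every value of $\Gamma$ has a minimum, then $\mathbf{GVI}(K,\Gamma)$ has a maximum solution, which is also its largest subsolution.*

*Proof.* Let $G$ and $\lambda$ be as in the definition, and put $\Psi:=G-\lambda\Gamma$. The set of subsolutions is

$$Y=\{x\in K:G(x)-\psi\in D_K(x)\text{ for some }\psi\in\Psi(x)\}.$$

It contains $\min K$ and every solution.

(a) We first show that $Y$ contains the supremum $x$ of each of its nonempty upward directed subsets $S$. By Lemma 2.1, there are $x_n\in S$ with $x_n\to x$ in norm. Choose $\psi_n\in\Psi(x_n)$ with $G(x_n)-\psi_n\in D_K(x_n)$, and then $\psi_n'\in\Psi(x)$ with $\psi_n'\succcurlyeq\psi_n$. With $\Phi_w$ as in (2),

$$\Phi_w(x_n)\le\langle\psi_n',(x_n-w)^+\rangle\quad\text{for every }w\in K.$$

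As $\Psi(x)$ is weak\* compact, the sequence $(\psi_n')$ is norm bounded and has a weak\* cluster point $\psi\in\Psi(x)$. Since $(x_n-w)^+\to(x-w)^+$ in norm, we get

$$\Phi_w(x)\le\liminf_n\langle\psi_n',(x-w)^+\rangle\le\langle\psi,(x-w)^+\rangle\quad\text{for every }w\in K.$$

Thus $x\in Y$.

By Zorn's lemma, every element of $Y$ lies below a maximal element $x^*$ of $Y$. Choose $\psi\in\Psi(x^*)$ such that $x^*$ is a subsolution to $\mathbf{VI}(K,G-\psi)$. Suppose that $x^*$ does not solve this problem. By Proposition 3.3, there is an $\bar x\succcurlyeq x^*$ in $K$ with $\bar x\ne x^*$ and $G(\bar x)-\psi\in D_K(\bar x)$. Choose $\bar\psi\in\Psi(\bar x)$ with $\bar\psi\succcurlyeq\psi$. Then $G(\bar x)-\bar\psi\in D_K(\bar x)$, so $\bar x\in Y$, contrary to the maximality of $x^*$.

Hence $x^*$ solves $\mathbf{VI}(K,G-\psi)$. Since $G(x^*)-\psi\in\lambda(x^*)\Gamma(x^*)$, it solves $\mathbf{GVI}(K,\Gamma)$. It is a maximal solution because $Y$ contains all solutions.

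(b) Put $F(x):=\min\Gamma(x)$. The map $T:=G-\lambda F$ selects the maximum of each value of $\Psi$, so it is order-preserving. Moreover, $\mathbf{VI}(K,F)$ has the same set $Y$ of subsolutions as $\mathbf{GVI}(K,\Gamma)$. By the proof of (a), $Y$ has a maximal element $x^*$, and $x^*$ solves $\mathbf{VI}(K,F)$, hence also $\mathbf{GVI}(K,\Gamma)$.

Now let $x_1,x_2\in Y$ and $y:=x_1\vee x_2$. As $T(y)\succcurlyeq T(x_i)$, both $x_1$ and $x_2$ are subsolutions to $\mathbf{VI}(K,G-T(y))$. By Lemma 2.4, so is $y$, which means that $y\in Y$. Thus $Y$ is closed under $\vee$, and $x^*$ is its maximum. ∎

The use of Zorn's lemma on the set of subsolutions follows Fujimoto (1984) and Nishimura and Ok (2012). Proposition 3.3 takes the place of the order-preserving metric projection in the latter paper.

**Remark 4.1.** Closed and bounded values are not enough in part (a). Let $u_0,u_1,\dots$ be the unit vectors of $\ell^2$, and $K:=\{tu_0:0\le t\le1\}$. Define

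$$\Psi(tu_0):=\big\{\tfrac{1+t}2u_0\big\}\ \text{ for }t<1,\qquad\Psi(u_0):=\big\{(1-\tfrac1n)u_0+u_n:n\ge1\big\}.$$

Then $\Psi$ is upper order-preserving and has closed and bounded values. Let $\Gamma:=\mathrm{id}_K-\Psi$. For $\gamma\in\Gamma(tu_0)$, the number $\langle\gamma,u_0\rangle$ is negative if $t<1$ and positive if $t=1$. So $\mathbf{GVI}(K,\Gamma)$ has no solution.

**Remark 4.2.** Theorem 4.1 assumes nothing about reflexivity, smoothness or projections. On the other hand, the duality map of a Banach lattice need not be a Z-map. Outside Hilbert lattices, we therefore do not claim that the hypotheses of Li and Ok (2012) are a special case of ours. The elliptic problems cited in the Introduction are posed in Sobolev spaces, which are not Banach lattices.

**A Fixed Point Theorem.** Call a map $Q$ from a convex sublattice of a Hilbert lattice $X$ into $X$ **quasimonotone increasing** if $-Q$ is a Z-map. The next result contains Theorem 3.2 of Nishimura and Ok (2012), where $Q=\mathbf0$. When $\Psi\equiv\{\mathbf0\}$, it is a fixed point theorem for quasimonotone increasing maps with no condensing hypothesis.

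**Theorem 4.2.** *Let $K$ be a weakly compact and convex sublattice of a Hilbert lattice $X$. Let $Q:K\to X$ be demicontinuous and quasimonotone increasing, and let $\Psi:K\rightrightarrows X$ be upper order-preserving with weakly compact values. If $Q(x)+\Psi(x)\subseteq K$ for every $x\in K$, then $Q+\Psi$ has a maximal fixed point.*

*Proof.* The correspondence $\Gamma:=\mathrm{id}_K-Q-\Psi$ is Z-dominated, with $G:=\mathrm{id}_K-Q$ and $\lambda:=1$. Every fixed point of $Q+\Psi$ solves $\mathbf{GVI}(K,\Gamma)$. Conversely, suppose $y\in Q(x)+\Psi(x)$ and $\langle x-y,w-x\rangle\ge0$ for all $w\in K$. Taking $w=y$ gives $x=y$. The result now follows from Theorem 4.1(a). ∎

**The Case of Unbounded Domain.** When the norm is order continuous, an ordered pair consisting of a subsolution and a supersolution can replace weak compactness.

**Lemma 4.3.** *Let $X$ have order continuous norm, let $C$ be a closed and convex sublattice of $X$, and let $H:C\to X^*$ be a demicontinuous Z-map. Suppose $a$ is a subsolution and $b\succcurlyeq a$ is a supersolution to $\mathbf{VI}(C,H)$. Then every solution $x$ to $\mathbf{VI}(C\cap[a,b],H)$ solves $\mathbf{VI}(C,H)$.*

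*Proof.* Given $w\in C$, let $K':=C\cap[a\wedge w,b\vee w]$, a weakly compact and convex sublattice. By Lemma 2.4, $x=x\vee a$ is a subsolution to $\mathbf{VI}(K',H)$. By duality, $x=x\wedge b$ is a supersolution. As $w\in K'$, it follows that $\langle H(x),w-x\rangle\ge0$. ∎

**Theorem 4.4.** *Let $X$ be a Banach lattice with order continuous norm, $C$ a closed and convex sublattice of $X$, and $\Gamma:C\rightrightarrows X^*$ a Z-dominated correspondence with weak\* compact values. Suppose that $a$ is a subsolution to $\mathbf{GVI}(C,\Gamma)$, and that $b\in C\cap a^\uparrow$ satisfies*

$$\langle\gamma,(w-b)^+\rangle\ge0\quad\text{for all }\gamma\in\Gamma(b)\text{ and }w\in C.$$

*Then $\mathbf{GVI}(C,\Gamma)$ has a solution in $[a,b]$.*

*Proof.* Let $\Psi:=G-\lambda\Gamma$ as before, and $K:=C\cap[a,b]$. Choose $\psi_a\in\Psi(a)$ with $G(a)-\psi_a\in D_C(a)$. On $K$, the sets $\Psi'(x):=\Psi(x)\cap\psi_a^\uparrow$ are nonempty and weak\* compact, and $\Psi'$ is upper order-preserving. By Theorem 4.1(a), applied to $G-\Psi'$, there are $x\in K$ and $\psi\in\Psi'(x)$ such that $x$ solves $\mathbf{VI}(K,G-\psi)$.

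Choose $\psi_b\in\Psi(b)$ with $\psi_b\succcurlyeq\psi$. Since $\psi_b\succcurlyeq\psi\succcurlyeq\psi_a$, the point $a$ is a subsolution and $b$ is a supersolution to $\mathbf{VI}(C,G-\psi)$. By Lemma 4.3, $x$ solves this problem, and hence $\mathbf{GVI}(C,\Gamma)$. ∎

Both cases of Theorem 3.3 of Nishimura and Ok (2012) follow from Theorem 4.4.

**Parametric Generalized Variational Inequalities.** The second assertion of Theorem 4.1(a) gives comparative statics directly.

**Corollary 4.5.** *Let $X$ and $K$ be as in Theorem 4.1, and let $\Theta$ be a poset. For each $\theta\in\Theta$, let $\Gamma_\theta:K\rightrightarrows X^*$ be Z-dominated with weak\* compact values. If $\theta\mapsto-\Gamma_\theta(x)$ is upper order-preserving for each $x\in K$, then so is the correspondence that assigns to $\theta$ the set of solutions to $\mathbf{GVI}(K,\Gamma_\theta)$.*

*Proof.* If $\theta'\succcurlyeq\theta$, then every solution for $\theta$ is a subsolution for $\theta'$. By Theorem 4.1(a), it lies below a solution for $\theta'$. ∎

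## 5 Variational Inequalities on Banach Lattices

**The Solution Set.** For single-valued maps we can describe the order structure of the whole solution set.

**Theorem 5.1.** *Let $K$ be a weakly compact and convex sublattice of a Banach lattice $X$, and let $F:K\to X^*$ be Z-dominated. Then the solutions to $\mathbf{VI}(K,F)$ form a nonempty complete lattice relative to $\succcurlyeq$.*

*Proof.* Let $T:=G-\lambda F$ be order-preserving. By Theorem 4.1(b) and duality, there is a minimum solution. It remains to show that every nonempty set $S$ of solutions has a least upper bound among the solutions.

The proof of Theorem 4.1 shows that the set of subsolutions is closed under finite and directed suprema. So $s:=\sup S$ is a subsolution. Let $x$ be the minimum solution to $\mathbf{VI}(K\cap s^\uparrow,F)$. It is a supersolution to $\mathbf{VI}(K,F)$, because $K\cap x^\uparrow\subseteq K\cap s^\uparrow$.

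As $T(x)\succcurlyeq T(s)$, the point $s$ is a subsolution to $\mathbf{VI}(K,G-T(x))$. By Lemma 2.4, so is $x=x\vee s$. Hence $x$ solves $\mathbf{VI}(K,F)$. Any solution that is an upper bound for $S$ also solves $\mathbf{VI}(K\cap s^\uparrow,F)$, and therefore lies above $x$. ∎

Taking $G=F$ and $\lambda=1$ gives the following.

**Corollary 5.2.** *Let $K$ be a weakly compact and convex sublattice of a Banach lattice $X$. For every demicontinuous Z-map $F:K\to X^*$, the solutions to $\mathbf{VI}(K,F)$ form a nonempty complete lattice.*

**Examples.** The first example shows that Z-domination is strictly weaker than the condition of Nishimura and Ok, even in a separable Hilbert lattice.

**Example 5.1.** Let $K_0$ be a closed and convex sublattice of $\{x\in L^2[0,1]:0\le x\le1\}$ that contains the constants $0$ and $1$. Put $X:=L^2[0,1]\times\mathbb R^2$ and $K:=K_0\times[0,1]^2$. Take any order-preserving map $S:K_0\to L^2[0,1]$ and any continuous function $\varphi:[0,1]\to\mathbb R$ of unbounded variation. Define

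$$F(x,s):=\big(\varphi\circ x+\|x\|^{-1/2}x-S(x),\ 1,\ -1\big),$$

where $\|x\|^{-1/2}x$ is read as $\mathbf0$ at $x=\mathbf0$. Without the term $S(x)$, this is a norm continuous Z-map. So $F$ is Z-dominated, and Theorem 5.1 applies.

We claim that $B-\lambda F$ is not order-preserving for any function $\lambda>0$ and any Z-map $B$ that is monotone, in the sense that $\langle B(u)-B(v),u-v\rangle\ge0$ on $K$. This includes $B=\mathrm{id}_K$.

Suppose otherwise, and let $u_t:=(t\mathbf1,0,0)$ for $t\in[0,1]$. For $t>t'$, the last two coordinates of $B(u_t)-B(u_{t'})$ are nonpositive by the Z-property. They are bounded below by $\lambda(u_t)-\lambda(u_{t'})$ and by its negative, respectively. So $\lambda(u_t)$ is a constant $\lambda_0$.

By monotonicity, $\beta(t):=\langle B(u_t),u_1\rangle$ is nondecreasing. By order-preservation, so are $\langle S(t\mathbf1),\mathbf1\rangle$ and

$$\beta(t)-\lambda_0\big(\varphi(t)+\sqrt t-\langle S(t\mathbf1),\mathbf1\rangle\big).$$

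Thus $\varphi$ is a linear combination of nondecreasing real functions on $[0,1]$, which is a contradiction.

**Example 5.2.** Neither condition on the map can be dropped from Corollary 5.2.

Every real function on $[0,1]$ is a Z-map. If $F=-1$ on $[0,\frac12]$ and $F=1$ on $(\frac12,1]$, then $\mathbf{VI}([0,1],F)$ has no solution.

Next, let $K:=\{x\in L^2[0,1]:0\le x\le1\}$. By a theorem of Klee (1955), every closed and convex subset of a Banach space that is not compact has a continuous self-map without fixed points. If $f$ is such a map on $K$, then $F:=\mathrm{id}_K-f$ is continuous. However, $\langle F(x),f(x)-x\rangle<0$ for every $x\in K$, so $\mathbf{VI}(K,F)$ has no solution.

## 6 An Application

**Complementarity Problems.** Given $F:X_+\to X^*$, call $x\in X_+$ **feasible** if $F(x)\succcurlyeq\mathbf0$. The problem $\mathbf{NCP}(F)$ asks for a feasible $x$ with $\langle F(x),x\rangle=0$. It is equivalent to $\mathbf{VI}(X_+,F)$, and the feasible points are exactly the supersolutions to that inequality.

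Tamir (1974) showed that, for continuous Z-maps on $\mathbb R^n_+$, feasibility implies the existence of a least feasible point, and that this point is a solution. The extensions of Riddell (1981) and Schaible and Yao (1995) assume strict (pseudo)monotonicity and growth conditions. Proposition 5.1 of Nishimura and Ok (2012) obtains solvability under (1). The following result needs none of these assumptions.

**Proposition 6.1.** *Let $X$ be a Banach lattice with order continuous norm. Let $F:X_+\to X^*$ be a demicontinuous Z-map or, more generally, a Z-dominated map. If there is a feasible point, then there is a least feasible point, and it solves $\mathbf{NCP}(F)$.*

*Proof.* Let $T:=G-\lambda F$ be order-preserving, and let $b$ be feasible. By the dual of Theorem 4.1(b), $\mathbf{VI}([\mathbf0,b],F)$ has a least supersolution $x$, and $x$ is a solution to it.

Put $H:=G-T(x)$. Then $H(x)=\lambda(x)F(x)$ and $H(b)\succcurlyeq\lambda(b)F(b)\succcurlyeq\mathbf0$. By Lemma 4.3 with $a=\mathbf0$, the point $x$ solves $\mathbf{VI}(X_+,H)$, and hence $\mathbf{NCP}(F)$.

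Now let $b'$ be any feasible point. Both $b$ and $b'$ are supersolutions to $\mathbf{VI}([\mathbf0,b\vee b'],F)$. By the dual of the last step in the proof of Theorem 4.1(b), so is $b\wedge b'$. This point is then also a supersolution on the smaller set $[\mathbf0,b]$. Therefore $b'\succcurlyeq b\wedge b'\succcurlyeq x$. ∎
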